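# Almost Perfect Secrecy on the Whole Capacity Region of Broadcast Channels with Confidential Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete memoryless broadcast channel with $K\ge2$ receivers, where each message must be hidden from all other receivers together. We extend the two-receiver inner bound of Bjelaković, Mohammadi and Stańczak to the whole secrecy capacity region by adding a stationary memory to its auxiliary variables. The memory is finite, but we give no bound on its size. Inside the region, secrecy is perfect except on an event of exponentially small probability, and stealth holds against a block-memoryless reference. Outside the region, an exponential strong converse holds. On suitable channels the gain over the double-binning bound is arbitrarily close to a factor $K$, which is the largest possible.

## I. Introduction

Wyner [1] and Csiszár and Körner [2] found the largest rate at which one message can be sent secretly over a broadcast channel. For two mutually confidential messages, Liu, Marić, Spasojević and Yates [3] derived an inner bound by double binning, under weak secrecy. Bjelaković, Mohammadi and Stańczak [4] stated the same region under strong secrecy and stealth, building on the effective secrecy of Hou and Kramer [5]. The region is known to be optimal for special classes, such as semi-deterministic channels (see [6]).

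Three recent papers are closest to ours. Belzig, Ghosal, Salek and Smith [7] carried the inner bound to quantum outputs, bounded its auxiliary alphabets, and obtained a regularized capacity formula. For broadcast channels *without* secrecy, Huang, Liu and Liu [8] showed by a computer-assisted example that Marton's inner bound is not tight. For the same problem, Salek and Smith [9] described the capacity region through one channel use and stationary auxiliary variables of unbounded size. Strong converses are known for broadcast channels without secrecy [10] and for a single confidential message [11], [12].

In this paper we improve the theorem of [4] in three respects, for every finite-alphabet channel with $K\ge 2$ receivers.

1. **Rates.** We give a formula of the stationary type of [9] for the secrecy capacity region. Freezing its memory returns the region of [4].
2. **Secrecy.** Throughout the region we meet a criterion that implies exponentially small leakage for every message distribution. It also gives stealth. The reference for stealth is memoryless on the double-binning region, and memoryless over blocks of a fixed length elsewhere.
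3. **Converse.** Outside the region, the probability that a code is both reliable and secret decays exponentially.

These statements form Theorem 1. As in [9], the formula is equivalent to a regularized one and does not give an algorithm for computing the region. Theorem 2 shows that the enlargement is substantial. There are channels on which all $K$ receivers can get almost one bit each, while double binning over any prescribed number of letters gives about one bit in total.

The stationary form and both parts of Lemma 1 adapt arguments of [9]. Our code combines the binning method of Yassaee, Aref and Gohari [13] with a randomization in the style of Willems [14], and uses pointwise concentration as in strong soft covering [15]. The converse uses a change of measure, as in [12], and Marton's coupling inequality [16].

### A. Notation

All alphabets are finite and logarithms are binary. We write $[K]=\{1,\dots,K\}$ and $[x]^+=\max(x,0)$. For a tuple $V=(V_1,\dots,V_K)$, the tuple $V_{-t}$ omits entry $t$. Time is written in parentheses, so $Y_t^k=(Y_t(1),\dots,Y_t(k))$. Bold letters denote sequences that span a whole codeword. The total variation distance is $\|P-Q\|=\frac12\sum_z|P(z)-Q(z)|$, the Kullback–Leibler divergence is $D(P\|Q)$, and $h_2$ is the binary entropy function.

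## II. System Model

A sender is connected to $K$ receivers by a memoryless channel $P(y_1,\dots,y_K|x)$. A code of length $n$ has message sets of sizes $M_1,\dots,M_K$, a stochastic encoder $P(\mathbf x|m_1,\dots,m_K)$, and decoders $g_t(\mathbf y_t)$. Unless stated otherwise, the messages $W=(W_1,\dots,W_K)$ are independent and uniform. The probability that some decoder errs is $P_e$.

**Definition 1.** A vector $R\ge0$ is *achievable with weak secrecy* if, for every $\epsilon>0$ and all large $n$, some code satisfies
$$\log M_t\ge n(R_t-\epsilon),\qquad P_e\le\epsilon,\qquad I(W_t;\mathbf Y_{-t}|W_{-t})\le n\epsilon$$
for all $t$. The set of these vectors is $\mathcal C$. *Strong secrecy* replaces $n\epsilon$ in the last inequality by $\epsilon$.

For $K=2$, strong secrecy is the criterion of [4]. Our codes meet a stricter one, and our converse needs only a much weaker one.

Fix $k\geq 1$ and a law $P(u,v_1,\dots,v_K,x^k)$. A code *based on this law* has $n/k$ blocks of length $k$ and a fixed public sequence $\mathbf u$. For each message tuple, the encoder draws codewords $\mathbf v_1,\dots,\mathbf v_K$ of length $n/k$ such that every $(u(i),v(i))$ has positive probability. It then draws input block $i$ from $P(x^k|u(i),v(i))$, independently over $i$.

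We give the receivers other than $t$ their codewords as well as their outputs. Their view is therefore $\mathbf Z_t=(\mathbf V_{-t},\mathbf Y_{-t})$. Put $Q_t=P_{Y^k_{-t}|U,V_{-t}}$. An *idle law* for user $t$ is a law of the form
$$\Omega(\mathbf v_{-t},\mathbf y_{-t})=q(\mathbf v_{-t})\,Q_t^{n/k}(\mathbf y_{-t}|\mathbf u,\mathbf v_{-t}).$$
It describes the view when the sender has no message for user $t$ and draws each $v_t(i)$ as noise from $P(v_t|u,v_{-t})$.

**Definition 2 (Almost perfect secrecy and stealth).** Such a code is *$\xi$-perfect* if its error probability is at most $\xi$ for every message tuple and if, for every $t$ and $m_{-t}$, there is an idle law $\Omega$ with
$$\sum_{\mathbf z}\min\Big\{\Omega(\mathbf z),\ \min_{m_t}P_{\mathbf Z_t|W}(\mathbf z|m)\Big\}\ge1-\xi. \tag{1}$$

**Remark 1.** The sum in (1) is a Doeblin coefficient [17]. The condition says that the view can be generated by first tossing a coin that does not depend on $m_t$. With probability at least $1-\xi$, the view is then drawn from one law, whichever message was sent and whether or not a message was sent at all. Hence, for *every* joint law of the messages,
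$$I(W_t;\mathbf Z_t|W_{-t})\le\xi\log M_t. \tag{2}$$
This is more than semantic security [18] requires. A view that is uniform over all messages except the true one is semantically secure for large $M_t$, yet its coefficient is zero.

Exactly perfect secrecy is impossible in general. If the rows of $P(y_{-t}|x)$ are linearly independent, equal output laws force equal input laws.

**Remark 2.** Condition (1) also bounds the effective secrecy:
$$D\big(P_{W\mathbf Z_t}\,\big\|\,P_{W_t}P_{W_{-t}\mathbf V_{-t}}Q_t^{n/k}\big)\le \xi\log M_t+2\xi\log\big(e\,\pi^{-n/k}\big),$$
where $\pi$ is the least positive entry of $Q_t$. Indeed, the left side is the leakage in (2) plus the divergence of $P_{W_{-t}\mathbf Z_t}$ from $P_{W_{-t}\mathbf V_{-t}}Q_t^{n/k}$. These two laws are at distance at most $2\xi$, and their ratio is at most $\pi^{-n/k}$. Finally, $D(P\|Q)\le\|P-Q\|\log(e\max P/Q)$.

In [4] the reference channel averages $v_1$ over its marginal law, whereas we use its conditional law given $v_2$. The two agree for independent auxiliaries. For jointly typical codewords, the joint type of $(\mathbf v_2,\mathbf y_2)$ tends to $P_{V_2Y_2}$, which forces the conditional version.

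**Definition 3.** Let $P$ be the law of $(W,\mathbf X,\mathbf Y)$ under an arbitrary code. The *success probability* $\sigma$ is the largest mass of a measure $0\le P'\le P$ such that:

- all decoders are correct on the support of $P'$;
- for each $t$ there is a probability law $\Theta_t$ with $P'(m,\mathbf y_{-t})\le\Theta_t(m_{-t},\mathbf y_{-t})/M_t$.

With $\delta_t=\|P_{W\mathbf Y_{-t}}-P_{W_t}P_{W_{-t}\mathbf Y_{-t}}\|$ we have
$$\sigma\ge1-P_e-\textstyle\sum_t\delta_t. \tag{3}$$
To see this, restrict $P$ to correct decoding and multiply it by the minimum of $1$ and the $K$ ratios $P_{W_t}P_{W_{-t}\mathbf Y_{-t}}/P_{W\mathbf Y_{-t}}$.

## III. Almost Perfect Secrecy for Broadcast Channels

For a law $P(u,v,x^k)$ followed by $k$ uses of the channel, put
$$\begin{aligned}\Delta_t&=I(V_t;Y_t^k|U)-I(V_t;Y^k_{-t}|V_{-t},U)-I(V_t;V_{-t}|U)\\&=H(V_t|V_{-t},Y_{-t}^k,U)-H(V_t|Y_t^k,U).\end{aligned} \tag{4}$$
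The $k$-letter double-binning region $\mathcal D_k$ is the closure of the set of $R\ge0$ for which some such law gives $kR_t\le[\Delta_t]^+$ for all $t$. For $K=2$, $\mathcal D_1$ is the region of [3], [4], with its boundary included. Replacing one $V_t$ by a constant cannot decrease $\Delta_{t'}$ for $t'\ne t$.

We now give the sender a memory $S$ and receiver $t$ a memory $A_t$. A *stationary law* is a distribution
$$P(s,a_1,\dots,a_K)\,P(v_1,\dots,v_K,x,s'|s)\,P(y_1,\dots,y_K|x),$$
together with functions $A_t'=\phi_t(A_t,V_t,Y_t)$, such that $(S',A')$ has the same law as $(S,A)$. With $Z_t=(V_{-t},Y_{-t})$, put
$$\rho_t=I(V_t;Y_t,A_t)-I(V_t;Z_t,A_{-t})-I(S';V_t,Z_t,A_{-t}\,|\,A'_{-t}). \tag{5}$$
Let $\mathcal R$ be the closure of the set of $R\ge0$ for which some stationary law, on finite alphabets of any size, gives $R_t\le[\rho_t]^+$ for all $t$. The frozen memory $S=S'=A_t=A_t'=U$ turns (5) into (4) with $k=1$.

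**Theorem 1.** *For every discrete memoryless broadcast channel with $K\ge2$ receivers, the secrecy capacity region is $\mathcal R$, under both weak and strong secrecy. Moreover:*

*(a) Let $R\in\mathcal R$ and $\eta>0$. There are $k$, a law $P(u,v,x^k)$ and $c>0$ such that, for all large multiples $n$ of $k$, some code based on this law is $2^{-cn}$-perfect and has $\log M_t\ge n(R_t-\eta)$ for all $t$. If $R\in\mathcal D_1$, one can take $k=1$.*

*(b) Let $R\ge0$ lie outside $\mathcal R$. There is $\alpha>0$ such that every code, of any length $n$, with $\log M_t\ge nR_t$ for all $t$ has $\sigma<2^{-\alpha n}$. In particular, $P_e+\sum_t\delta_t>1-2^{-\alpha n}$.*

*Proof.* Subsection A relates (4) to (5). Subsections B–D prove (a), and Subsection E contains the converses.

### A. Memory and Blocks

**Lemma 1.** *(i) For every stationary law and every $k$, there is a law $P(u,v,x^k)$ with $\Delta_t\ge k\rho_t-H(S)$ for all $t$.*

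*(ii) For every law $P(v,x^k)$, with $U$ constant, there is a stationary law with $\rho_t=\Delta_t/k$ for all $t$.*

*Proof.* (i) Draw $(S(1),A(1))$ from $P(s,a)$ and run the recursion for $k$ steps, feeding $(S',A')$ into the next step. By stationarity, every step has the given law. Take $S(1)$ as $U$ and the sequence $V_t^k$ as the auxiliary variable of user $t$.

Fix $t$, and write $B=A_{-t}$ and $O=(V_t,Z_t)$. The variable $B'$ is a function of $(B,Z_t)$, and $H(S'|B')=H(S|B)$. So (5) reads
$$\rho_t=\Gamma-H(Z_t|B)-H(V_t|Y_t,A_t),\qquad \Gamma:=H(O,S'|B)-H(S|B). \tag{6}$$

Given $S(1)$, the pair $(V^k,Y^k)$ is independent of $A(1)$. We may therefore condition on $A(1)$ at no cost, and the later memories are then functions of the past. The chain rule gives
$$H(V_t^k|Y_t^k,S(1))\le kH(V_t|Y_t,A_t),\qquad H(Z_t^k|S(1))\le kH(Z_t|B). \tag{7}$$

Next let $G=(B(1),O^{i-1})$, which determines $B(i)$. Then
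$$H(O(i),S(i+1)|G)-H(S(i)|G)=\Gamma+I(S(i);G|B(i))-I(O(i),S(i+1);G|B(i)).$$
This is at least $\Gamma$ by data processing, because $(O(i),S(i+1))$ depends on the past only through $S(i)$. The left side equals $H(O^i,S(i+1)|B(1))-H(O^{i-1},S(i)|B(1))$. Summing over $i$ yields
$$k\Gamma+H(S|B)\le H(O^k,S(k+1)|B(1))\le H(S|B)+H(O^k|S(1))+H(S).$$
Thus $H(O^k|S(1))\ge k\Gamma-H(S)$. Since
$$\Delta_t=H(O^k|S(1))-H(Z_t^k|S(1))-H(V_t^k|Y_t^k,S(1)),$$
the claim follows from (6) and (7).

(ii) Let $T$ be uniform on $[k]$ and independent of $(V,X^k,Y^k)$. Put $S=(T,X^{T-1})$ and $A_t=(T,Y_t^{T-1})$, and use $X(T)$ as the input.

If $T<k$, every new auxiliary variable is a blank symbol. Each memory advances its counter and appends the current letter. If $T=k$, the auxiliaries are the given $V_t$, and every memory returns to $(1,\emptyset)$.

The counter stays uniform, so stationarity holds. The required factorization holds because the past outputs depend only on the past inputs.

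The last term of (5) vanishes. Indeed, $A'_{-t}$ reveals whether $T=k$. It determines $S'$ if so, and it determines $(V_t,Z_t,A_{-t})$ if not. The remaining terms equal $H(V_t|Z_t,A_{-t})-H(V_t|Y_t,A_t)$. Only $T=k$ contributes to this difference, which gives $\Delta_t/k$. ∎

### B. Coding Scheme

Let $R\in\mathcal R$. By Lemma 1(i) with large $k$, some law $P(u,v,x^k)$ has $\Delta_t>k(R_t-\eta)$ for every $t$ with $R_t>\eta$. If $R\in\mathcal D_1$, such a law exists with $k=1$.

A user with $R_t\le\eta$ gets a single message and a constant $V_t$. The law of $\mathbf Z_t$ is then itself idle, so (1) holds for that user. Through Subsection D, the index $t$ runs over the remaining users, although $\mathbf Z_t$ still contains all other outputs.

We treat $k$ uses as one use of a larger channel. We may thus assume $k=1$, with target rates $0<\tilde R_t<\Delta_t$. Choose $R_t'$ and $\gamma>0$ with
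$$H(V_t|Y_t,U)<R_t',\qquad R_t'+\tilde R_t+\gamma<H(V_t|Z_t,U). \tag{8}$$
Put $M_t=\lceil2^{n\tilde R_t}\rceil$ and $L=\lceil2^{n\gamma}\rceil$. Assign to every sequence $\mathbf v_t$, independently and uniformly, two bin indices
$$F_t\in[\lceil2^{nR_t'}\rceil],\qquad J_t\in[L]\times\mathbb Z_{M_t}.$$

We use two standard facts on random binning (see [13]). Let the values of $\mathbf V$ be thrown uniformly into $N$ bins, let $\mathbf G$ be side information, and put $\imath=-\log P(\mathbf V|\mathbf G)$. For every real $a$, on average over the binning:

- $\mathbf V$ can be recovered from its bin and $\mathbf G$ with error probability at most $\Pr(\imath>a)+2^a/N$;
- the law of the bin and $\mathbf G$ is within $\Pr(\imath<a)+\frac12\sqrt{N2^{-a}}$ of the product of the uniform law and $P_{\mathbf G}$.

Let $(\mathbf U,\mathbf V,\mathbf X,\mathbf Y)$ be i.i.d. Let $\beta_t'$ be the error probability in recovering $\mathbf V_t$ from $(F_t,\mathbf Y_t,\mathbf U)$. Let $\beta_t$ be the distance of the law of $(F_t,J_t,\mathbf Z_t,\mathbf U)$ from uniform $\times\,P_{\mathbf Z_t\mathbf U}$. By (8) and Hoeffding's inequality, we can fix a binning for which $\beta=\sum_t(\beta_t+\beta_t')$ is exponentially small in $n$.

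For a value $(\mathbf u,f,j)$ of $(\mathbf U,F,J)$, define:

- $P_j$, the law of $(\mathbf V,\mathbf X,\mathbf Y)$ given $(\mathbf u,f,j)$;
- $\Omega_{t,j_{-t}}$, the law of $\mathbf Z_t$ given $(\mathbf u,f_{-t},j_{-t})$;
- $\epsilon_0(j)$, the probability under $P_j$ that some receiver $t$, using $(f_t,\mathbf y_t,\mathbf u)$, outputs a sequence whose index $J_t$ differs from $j_t$;
- $\epsilon_t(j)$, the distance between $\Omega_{t,j_{-t}}$ and the law of $\mathbf Z_t$ under $P_j$.

If a conditioning event has probability zero, we condition on $\mathbf u$ alone. Each $\Omega_{t,j_{-t}}$ is an idle law, since it conditions only on $\mathbf U$ and on functions of $\mathbf V_{-t}$.

The variable $(\mathbf U,F_{-t},J_{-t})$ is a function of $(\mathbf U,\mathbf Z_t)$. This has two consequences. First, the triangle inequality gives $\mathrm E\,\epsilon_t\le2\beta_t$, so the sum $\epsilon_0+\sum_t\epsilon_t$ has mean at most $2\beta$. Second, replacing the pairs $(F_t,J_t)$ by uniform ones, one at a time, shows that the law of $(\mathbf U,F,J)$ is within $\beta$ of $P_{\mathbf U}\,\times$ uniform.

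The sum is at most $K+1$. We can therefore fix $(\mathbf u,f)$, with $P(\mathbf u)>0$, such that
$$\overline{\epsilon_0}+\textstyle\sum_t\overline{\epsilon_t}\le\beta^*:=(K+3)\beta, \tag{9}$$
where a bar denotes the uniform average over $j$.

The last ingredient is a family of public shifts $\zeta_t(l)\in\mathbb Z_{M_t}$, $l\in[L]$, which we choose below.

*Encoding.* To send $m\in\prod_t\mathbb Z_{M_t}$, pick independent uniform $l_t\in[L]$ and set $j_t=(l_t,m_t+\zeta_t(l_t))$. Draw $(\mathbf v,\mathbf x)$ from $P_j$ and transmit $\mathbf x$.

*Decoding.* Receiver $t$ estimates $\mathbf v_t$, computes its index $j_t$, and subtracts the shift.

### C. Error Analysis

For a function $\Phi$ of $j$ with values in $[0,1]$, let $\langle\Phi\rangle_m$ be its average over the encoder's choice of $(l_t)_t$ when $m$ is sent.

Choose the shifts independently and uniformly. Then $\langle\Phi\rangle_m$ has mean $\overline\Phi$. It depends on at most $KL$ shifts, and each of them changes it by at most $1/L$. With $\tau=L^{-1/4}$, McDiarmid's inequality [19] shows that
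$$|\langle\Phi\rangle_m-\overline\Phi|\le\tau \tag{10}$$
fails with probability at most $2\exp(-2\sqrt L/K)$. This is doubly exponentially small in $n$. Given exponentially many functions that do not depend on the shifts, we can therefore fix the shifts so that (10) holds for all of them and for all $m$.

We do this for $\epsilon_0$ and for the functions named in Subsection D. By (9), every message tuple then has error probability at most $\langle\epsilon_0\rangle_m\le\beta^*+\tau$.

### D. Secrecy and Stealth Criterion

Fix $t$, and write $P_j(\mathbf z)$ for the law of $\mathbf Z_t$ under $P_j$. Define
$$\chi(\mathbf z|j)=\min\{1,\ P_j(\mathbf z)/\Omega_{t,j_{-t}}(\mathbf z)\},$$
with value $1$ where the denominator vanishes. Let $\hat\chi(\mathbf z|j_{-t})$ and $\hat\epsilon_t(j_{-t})$ be the uniform averages of $\chi(\mathbf z|j)$ and $\epsilon_t(j)$ over $j_t$. Since $\sum\min(P,Q)=1-\|P-Q\|$,
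$$\sum_{\mathbf z}\Omega_{t,j_{-t}}(\mathbf z)\,\hat\chi(\mathbf z|j_{-t})=1-\hat\epsilon_t(j_{-t}). \tag{11}$$

We require (10) for $\hat\epsilon_t$. We also require it for $j\mapsto\chi(\mathbf z|j_t,j'_{-t})$, for every fixed $\mathbf z$ and $j'_{-t}$. These are exponentially many functions.

Now average the inequality $P_j\ge\Omega_{t,j_{-t}}\chi$, first over $l_t$ and then over $l_{-t}$. For every $m$ and $\mathbf z$ we obtain
$$P_{\mathbf Z_t|W}(\mathbf z|m)\ge\nu(\mathbf z):=\Big\langle\Omega_{t,j_{-t}}(\mathbf z)\,\big[\hat\chi(\mathbf z|j_{-t})-\tau\big]^+\Big\rangle_m.$$
The measure $\nu$ depends on $m_{-t}$ only. It is also bounded above by $\langle\Omega_{t,j_{-t}}\rangle_m$, which is an idle law depending on $m_{-t}$ only. By (9)–(11), its mass is at least
$$1-\tau-\langle\hat\epsilon_t\rangle_m\ge1-\beta^*-2\tau.$$
The code is therefore $(\beta^*+2\tau)$-perfect, which proves (a).

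Other lengths are reached by appending fewer than $k$ fixed input letters. Together with (2), this shows that every $R\in\mathcal R$ is achievable with strong secrecy.

### E. Converse

Let $R\in\mathcal C$, and take a code as in Definition 1. Apply Lemma 1(ii) with $k=n$ and $V=W$. Fano's inequality gives
$$n\rho_t=H(W_t|W_{-t},\mathbf Y_{-t})-H(W_t|\mathbf Y_t)\ge(1-\epsilon)\log M_t-n\epsilon-1.$$
Letting $n\to\infty$ and $\epsilon\to0$ shows $R\in\mathcal R$. Hence $\mathcal C=\mathcal R$.

For (b), suppose a code has $\sigma\ge2^{-\alpha n}$ with $0<\alpha\le1/4$. Normalize the measure of Definition 3 to $\tilde P=P'/\sigma$. Then $D(\tilde P\|P)\le\alpha n$ and $D(\tilde P_{W\mathbf Y_{-t}}\|\Theta_t/M_t)\le\alpha n$. Correct decoding and the second inequality give
$$H_{\tilde P}(W_t|\mathbf Y_t)=0,\qquad H_{\tilde P}(W_t|W_{-t},\mathbf Y_{-t})\ge\log M_t-\alpha n. \tag{12}$$

Let $\hat P$ consist of $\tilde P_{W\mathbf X}$ followed by the true channel. By the chain rule, $D(\tilde P\|\hat P)\le\alpha n$.

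Marton's inequality [16] states the following. If a law on $n$ letters has divergence $D$ from a product law, the two can be coupled so that the expected fraction of differing letters is at most $\sqrt{D/n}$. Apply it for each value of $(W,\mathbf X)$ and use Jensen's inequality. We obtain outputs $\tilde{\mathbf Y}$ and $\hat{\mathbf Y}$ that share $(W,\mathbf X)$, follow $\tilde P$ and $\hat P$ respectively, and differ in an expected fraction at most $\sqrt\alpha$ of the positions.

Put $\psi=h_2(\sqrt\alpha)+\sqrt\alpha\sum_t\log|\mathcal Y_t|$. Fano's inequality, applied letter by letter, bounds $H(\tilde{\mathbf Y}_t|\hat{\mathbf Y}_t)$ and $H(\hat{\mathbf Y}_{-t}|\tilde{\mathbf Y}_{-t})$ by $n\psi$. With (12), this gives
$$H_{\hat P}(W_t|W_{-t},\mathbf Y_{-t})-H_{\hat P}(W_t|\mathbf Y_t)\ge\log M_t-n(\alpha+2\psi).$$

The messages may be dependent under $\hat P$, but Lemma 1(ii) allows this. So the vector with entries $[R_t-\alpha-2\psi]^+$ lies in $\mathcal R$. Since $\mathcal R$ is closed and $R\notin\mathcal R$, this is false for a small enough $\alpha$ that depends only on $R$ and the channel. The last claim of (b) follows from (3). ∎

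## IV. The Gain over Double Binning

**Theorem 2.** *Let $K\ge2$.*

*(a) For every channel, $\mathcal C\subseteq K\mathcal D_1$.*

*(b) For every $\ell\ge1$ and $0<\eta<1$, there is a channel with $(1-\eta,\dots,1-\eta)\in\mathcal C$ on which every $R\in\mathcal D_1\cup\dots\cup\mathcal D_\ell$ has $\sum_tR_t\le1+\eta$.*

*Proof.* By [2], every $R\in\mathcal C$ has $R_t\le C_t:=\max_{P(v,x)}[I(V;Y_t)-I(V;Y_{-t})]$. Let $U$ be uniform on $[K]$. Given $U=t$, use the maximizer of $C_t$ for $(V_t,X)$ and make the other auxiliaries constant. Then $\Delta_t=C_t/K$, which proves (a). The following subsections prove (b).

### A. The Channel

Fix $\kappa\in(0,1)$ with $\kappa/(1-\kappa)<\eta$.

**Lemma 2.** *There is $d=d(K,\kappa)$ such that, for all large $N$, some graph on $[N]$ has the following properties. It has at least $N^{K-\kappa}$ ordered $K$-cliques, and any $s$ of its vertices span at most $ds+\lambda s^2$ edges, where $\lambda=\lambda(N)\to0$.*

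*Proof.* Put $a=\kappa/K^2$ and $d=\lceil6/a\rceil$. Include each edge independently with probability $p=N^{-a}$. For large $N$, the expected number of ordered $K$-cliques is at least $2N^{K-\kappa}$. Their number never exceeds $N^K$, so it is at least $N^{K-\kappa}$ with probability at least $N^{-\kappa}$.

Let $s_0=\lfloor N^{a/2}\rfloor$. The probability that some set of $s\le s_0$ vertices spans $ds$ or more edges is at most
$$\sum_{s=1}^{s_0}N^s(esp/d)^{ds}\le\sum_{s\ge1}N^{-2s}<N^{-\kappa}.$$
So some graph has enough cliques and no such set. For $s>s_0$, averaging over the subsets of size $s_0$ gives at most $ds^2/(s_0-1)$ edges. Take $\lambda=d/(s_0-1)$. ∎

The channel has one more parameter, an integer $b$. We will choose $b$ large first and then $N$ large. The input $X=(X_1,\dots,X_K)$ is an ordered $K$-clique of the graph. With probability $1/b$, receiver $t$ observes
$$\tilde Y_t=(\varphi_t,\varphi_t(X_t)),$$
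where $\varphi_t:[N]\to\{0,1\}^b$ is a uniformly random function. Otherwise it observes an erasure. All functions and erasures are independent of each other and of the input. Each receiver thus gets at most one bit per use.

Let $G$ be a random variable and $\varphi$ an independent uniformly random function into $\{0,1\}^b$. Then
$$\big|H(\varphi(G)|\varphi)-\mathrm E\min\{b,-\log P(G)\}\big|\le1. \tag{13}$$
For the lower bound, the probability that $\varphi(G)=\varphi(g)$ has mean at most $P(g)+2^{-b}$ over $\varphi$, and Jensen's inequality applies. For the upper bound, use the cross entropy with respect to the equal mixture of the law of $\varphi(G)$ and the uniform law.

### B. Coding Scheme

Let $X$ be uniform on the ordered cliques and put $V_t=X_t$. Send the same $X$ in each of $k=\lfloor(1-\kappa)\log N\rfloor$ uses. The binning penalty is then paid once for $k$ letters.

The clique count gives $-\log P(X_t)\ge k$ and $I(X_t;X_{-t})\le\kappa\log N$. Also $I(V_t;Y_{-t}^k|V_{-t})=0$.

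Let $E$ be the number of unerased outputs of receiver $t$. Together they form a random function with $bE$ output bits, and $bE$ has mean $k$ and variance at most $kb$. By (13),
$$\Delta_t\ge\mathrm E\min(bE,k)-1-\kappa\log N\ge k-\sqrt{kb}-1-\kappa\log N.$$
Hence $\Delta_t/k>1-\eta$ for large $N$. Lemma 1(ii) and Theorem 1 give $(1-\eta,\dots,1-\eta)\in\mathcal C$.

### C. Upper Bound for Double Binning

The next lemma says that, when two adjacent vertices are only moderately dependent, one of them nearly determines the other.

**Lemma 3.** *Let $(G,G')$ be a random pair of adjacent vertices. Let $\gamma>0$ and $\Lambda\ge1$, with $20\lambda\Lambda\le d$. Then the event*
$$P(G,G')\le\gamma\min\{\Lambda P(G)P(G'),\,P(G),\,P(G')\}$$
*has probability at most $9d\gamma$.*

*Proof.* Let $w=P_G+P_{G'}$, which has total mass $2$. Split it into $w_0=\min(w,1/\Lambda)$ and $w_1=w-w_0$. Then
$$\min\{\Lambda w(g)w(g'),w(g),w(g')\}=\Lambda w_0(g)w_0(g')+\min\{w_1(g),w_1(g')\}.$$
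It suffices to show that the sum of the right side over ordered adjacent pairs is at most $9d$.

For the first term, select each vertex $g$ independently with probability $\Lambda w_0(g)$. The size of the selected set has mean at most $2\Lambda$ and second moment at most $6\Lambda^2$. The sum equals $2/\Lambda$ times the expected number of edges in this set. By Lemma 2, it is at most $4d+12\lambda\Lambda$.

For the second term, the sum is twice the integral, over $y>0$, of the number of edges in $\{w_1>y\}$. Each such set has at most $2\Lambda$ vertices, and hence at most $d+2\lambda\Lambda$ edges per vertex. The sum is therefore at most $4d+8\lambda\Lambda$. ∎

**Lemma 4.** *Let $(V,X)$ have any law with $D(P_V\|\prod_tP_{V_t})\le K\ell$. If $N$ is large enough in terms of $b$, $K$ and $\kappa$, then*
$$\textstyle\sum_tI(V_t;\tilde Y_t)\le b+O(\sqrt b),$$
*where the implied constant depends only on $K$, $\ell$ and $d$.*

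*Proof.* Put $\theta=\sqrt b$ and
$$\imath_0=\log\frac{P(V)}{\prod_tP(V_t)},\qquad \imath_t=-\log P(X_t),\qquad \jmath_t=-\log P(X_t|V_t).$$
Applying (13) with and without conditioning on $V_t$ gives
$$\sum_tI(V_t;\tilde Y_t)\le\mathrm E\,\Xi+2K,\qquad \Xi:=\sum_t\big[\min(b,\imath_t)-\min(b,\jmath_t)\big]. \tag{14}$$

The negative part of $\imath_0$ has mean at most $(\log e)/e<1$. Hence $\Pr(\imath_0>\theta)\le(K\ell+1)/\theta$.

For $s\ne t$, and for $t\in\mathcal T\subseteq[K]$, consider the functions
$$P(x_s|v_s)P(x_t|v_t)\frac{P(x_s,x_t)}{P(x_s)P(x_t)}\qquad\text{and}\qquad P(x_t|v_t)\prod_{s\in\mathcal T\setminus\{t\}}\frac{P(x_s|x_t)P(x_s|v_s)}{P(x_s)}.$$
Let $\Phi$ be any one of them. Averaging $\Phi$ over $\prod_tP_{V_t}$ and summing over the input coordinates that occur in it gives $1$. Since conditional probabilities are at most $1$, it follows that $\mathrm E[\Phi\,2^{-\imath_0}]\le1$. By Markov's inequality, $\log\Phi\le\imath_0+\theta$ except with probability $2^{-\theta}$.

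Thus, except with probability $O(1/\theta)$, the following hold for all choices of $s$, $t$ and $\mathcal T$:
$$\log\frac{P(X_s,X_t)}{P(X_s)P(X_t)}\le\jmath_s+\jmath_t+2\theta, \tag{15}$$
$$\sum_{s\in\mathcal T\setminus\{t\}}\big(\imath_s-\jmath_s+\log P(X_s|X_t)\big)\le\jmath_t+2\theta. \tag{16}$$
We also exclude the event of Lemma 3 for every pair $(X_s,X_t)$, with $\gamma=2^{-\theta}$ and $\Lambda=2^{4b+\theta}$. The lemma applies once $N$ is large, and the total excluded probability remains $O(1/\theta)$.

On the remaining event, let $\mathcal T=\{t:\jmath_t<b\}$. Terms of $\Xi$ with index outside $\mathcal T$ are nonpositive, so $\Xi\le0$ if $\mathcal T$ is empty. Otherwise choose $t\in\mathcal T$ with the largest $\imath_t$.

For $s\in\mathcal T\setminus\{t\}$, inequality (15) gives
$$P(X_s,X_t)\le2^{4b}P(X_s)P(X_t)=\gamma\Lambda P(X_s)P(X_t).$$
Since the event of Lemma 3 does not occur,
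$$P(X_s,X_t)>\gamma\min\{P(X_s),P(X_t)\}=\gamma P(X_t).$$
So $\log P(X_s|X_t)>-\theta$, and (16) yields
$$\Xi\le b-\jmath_t+\sum_{s\in\mathcal T\setminus\{t\}}(\imath_s-\jmath_s)\le b+(K+1)\theta.$$
On the excluded event, $\Xi\le Kb$. Substituting into (14) proves the lemma. ∎

Now take any law $P(u,v,x^k)$ with $k\le\ell$. Each $\Delta_t$ is an average over $u$, and $[\cdot]^+$ is convex. So it suffices to bound $\sum_t[\Delta_t]^+$ for constant $U$.

Replace each $V_t$ with $\Delta_t\le0$ by a constant, which does not decrease this sum. Then for every $t$,
$$I(V_t;V_{-t})\le I(V_t;Y_t^k)\le\ell.$$
By the chain rule, $D(P_V\|\prod_tP_{V_t})\le K\ell$. So Lemma 4 applies to $(V,X(i))$ for each $i\in[k]$.

Condition on the erasure pattern of receiver $t$. The pattern in which only position $i$ is unerased has probability at most $1/b$. The patterns with $E\ge2$ unerased positions together contribute at most $b\,\mathrm E[E(E-1)]\le k^2/b$ bits. Therefore
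$$\frac1k\sum_t[\Delta_t]^+\le\frac1k\sum_tI(V_t;Y_t^k)\le\frac1{kb}\sum_{i=1}^k\sum_tI(V_t;\tilde Y_t(i))+\frac{K\ell}b\le1+O(b^{-1/2}).$$
Choose $b$ so that this is at most $1+\eta$. Then choose $N$ large enough for Lemma 4 and for Subsection B. This proves (b). ∎

**Remark 3.** In this example $Y_{-t}$ depends on the input only through $X_{-t}=V_{-t}$. The reference for stealth is therefore memoryless letter by letter, so the gain does not come from relaxing stealth to blocks.

**Remark 4.** By Lemma 1(i), a stationary law on this channel has $\sum_t[\rho_t]^+\le1+\eta+KH(S)/\ell$. Hence any bound on the sender's memory that does not depend on the channel also loses the full factor $K$ in the worst case.
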